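# Pseudo-independence in Ordered Belief Networks with Few Generic Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *pseudo-independent* (PI) domain, a set of variables is dependent although its small subsets look independent. Learning such a domain calls for an expensive multi-link search. Generic parameter values destroy the standard examples. We determine how much of the difficulty remains when a network shares a bounded number of generic parameters.

We consider Bayesian networks on $n$ variables with bounded domains. All randomness comes from independent rolls of a fixed set of dice with $r$ free parameters. The dice and a node ordering are known, and each node has at most $k$ ancestors. For almost every parameter value, we show that a multi-link search learns *every* such network exactly, with high probability, in time

$$n^{O(1)}\exp\big(O(k(\ln n)^{r/(r+1)})\big).$$

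No faithfulness is assumed. For $C(\ln n)^{1/(r+1)}\le k\le\sqrt n$, the exponent is optimal up to a constant factor for statistical query algorithms. The same holds for all algorithms, up to a polynomial factor, if sparse noisy parity is as hard as conjectured. Constants depend on the dice and the domain size.

The proofs extend a theorem of Mikhailov on integer polynomials from a generic point to its small neighborhoods. They also show that the fairest bit computable from $\ell$ rolls of almost any $D$-sided die has bias $\exp(-\Theta(\ell^D))$.

**Topics:** Computational learning theory, belief networks, multi-link search, parameter tying, Diophantine approximation.

## 1 Introduction

Many algorithms for learning belief networks [14, 5] add one link at a time. They fail in PI domains [18], of which the parity problem is the best known. Xiang [17] classified PI models, counted their parameters and proposed a multi-link search for them. In a domain of $n$ variables, such a search takes time $n^{\Theta(k)}$ to uncover a dependence among $k$ of them.

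One purpose of the parameter count in [17] was to tell which domains can contain a PI model. The last experiment there suggests an answer. A network of deterministic gates defeats the single link search, but is learned by it once two marginals of 0.5 are changed. One may hope that a domain is easy unless its parameters take special values.

For a fixed graph with freely varying tables, unfaithful parameter values do have measure zero [9]. This does not bound the cost of learning, since a nonzero dependence may be too weak to detect. Nor does it cover large networks that reuse a few parameters at many nodes. We therefore fix typical parameter values first, and ask for the cost of learning the worst network that can be built from them.

In this paper, we answer this question for ordered networks with at most $k$ ancestors per node. The answer depends on the number $r$ of free parameters. A search that examines

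$$O\big(1+k/(\ln n)^{1/(r+1)}\big)$$

candidate nodes at a time suffices (Theorem 10). Its cost cannot be substantially reduced by any statistical query algorithm (Theorem 12). For example, when $k=\lceil\ln n\rceil$, the statistical query complexity is

$$n^{\Theta((\ln n)^{r/(r+1)})},$$

whereas exhaustive search costs $n^{\Theta(\ln n)}$. The variables may be multi-valued, the parents of a node may be dependent, and nodes may be deterministic or noisy.

The main difficulty arises when $r\ge2$. Probabilities are then polynomials in several variables, and their smallness cannot be analyzed through a finite list of roots. We use a density argument from additive number theory instead. It yields both the algorithm and the hard networks.

## 2 What is a network with $r$ parameters?

Fix $d$ dice with $D_1,\ldots,D_d\ge2$ faces, each face having positive probability. The number of free parameters is

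$$r=\sum_{j=1}^d(D_j-1).$$

This is the count of marginal parameters in [17], applied to the dice. Let $\theta\in(0,1)^r$ list the probabilities of all faces but one of each die.

A *roll* throws all the dice independently. We denote the set of its outcomes by $\Omega$. When the parameter vector is $z$, the probability of $u\in\Omega$ is an integer polynomial $\pi_u(z)$ of degree at most one in each variable. These polynomials are linearly independent, since for each $u$ some 0/1 vector $z$ makes $u$ certain. We also fix a domain size $D\ge\max_jD_j$.

**Definition 1** *A* `(θ, k)-network` *consists of variables $X_1,\ldots,X_n$ with values in $\{0,\ldots,D-1\}$ and equations*

$$X_i=f_i(X_{pa(i)},U_i),\qquad pa(i)\subseteq\{1,\ldots,i-1\},$$

*where $U_1,\ldots,U_n$ are independent unobserved rolls, the functions $f_i$ are arbitrary, and each node has at most $k$ ancestors.*

A node may ignore its roll, in which case it is deterministic. It may use the roll to corrupt the output of a gate. It may also display a die selected by its parents, so every table whose rows come from a fixed list of $d$ distributions is allowed. The music-box-dog-John model of [17] has this form, with one coin for each distinct root marginal.

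The learner is given $\theta$, $k$, the node ordering and independent cases of $(X_1,\ldots,X_n)$. For each node, it must find a minimal set of predecessors given which the node is independent of its other predecessors. These sets form a *minimal I-map* [14].

We assume $n\ge3$ and $k\ge1$, and that the digits of $\theta$ are available as needed. Constants, including those in $O(\cdot)$, may depend on the dice, on $\theta$ and on $D$.

## 3 Which parameter values are generic?

For $F\in\mathbb Z[z_1,\ldots,z_r]$, let $\|F\|$ be the sum of the absolute values of its coefficients. The *size* of $F$ is

$$s(F)=\deg F+\ln\|F\|,$$

with $s(0)=0$. We have $s(FG)\le s(F)+s(G)$. On the complex unit polydisc, $F$ is bounded by $e^{s(F)}$ and is $e^{s(F)}$-Lipschitz in the maximum norm.

**Definition 2** *The vector $\theta$ is* `regular` *if the following two conditions hold for some $K\ge1$:*

(R1) *$|F(\theta)|\ge\exp(-Ks(F)^{r+1})$ for every nonzero integer polynomial $F$.*

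(R2) *$|\sum_um_u\pi_u(\theta)|\ge(2\sum_u|m_u|)^{-K}$ for every nonzero $m\in\mathbb Z^\Omega$.*

Mikhailov [10] proved that for almost every $\theta\in\mathbb R^r$ there is a $K$ such that

$$\ln|F(\theta)|\ge-K(\deg F+\ln H(F))^{r+1}$$

for all nonzero integer polynomials $F$. Here $H(F)$ is the largest absolute value of a coefficient. The complex case is due to Amoroso [1].

**Proposition 3** *Almost every $\theta$ is regular.*

Proof:

R1 follows from Mikhailov's theorem, since $H(F)\le\|F\|$.

For R2, let $F\ne0$ be an integer polynomial of degree at most one in each variable, and let $0<\delta\le1$. We claim that $|F|<\delta^r$ on a subset of $[0,1]^r$ of measure at most $2r\delta$. This is clear for $r=0$. Write $F=Az_r+B$. If $A=0$, apply induction to $B$. Otherwise, $|A|\ge\delta^{r-1}$ outside a set of measure $2(r-1)\delta$, and there $z_r$ is confined to an interval of length $2\delta$. This proves the claim.

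Take $F=\sum m_u\pi_u$ and $\delta=(\sum|m_u|)^{-|\Omega|-1}$. The resulting measures are summable over $m$. By the Borel–Cantelli lemma, almost every $\theta$ has only finitely many exceptional $m$. These give nonzero values by R1, and are absorbed by increasing $K$. $\square$

In the rest of the paper, $\theta$ is regular.

## 4 Integer polynomials near a regular point

### 4.1 Reaching every scale

Condition R1 says that values of integer polynomials cannot be too small. We show that it also forces them to be dense.

Let $\mathcal H(\sigma)$ be the set of polynomials of degree at most $\sigma/2$ with integer coefficients in $[0,e^{\sigma/4}]$. For large $\sigma$, differences of its members have size at most $\sigma$, and

$$\ln|\mathcal H(\sigma)|\ge c_0\sigma^{r+1} \tag{1}$$

for a constant $0<c_0<1$.

We use Schnirelmann's theorem [13, Chapter 7] in the following form. Suppose a set $A$ of nonnegative integers contains 0, and $|A\cap[1,m]|\ge\alpha m$ for all $m\ge1$, where $\alpha>0$. Then every nonnegative integer is a sum of $h$ members of $A$, where $h$ depends only on $\alpha$.

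**Lemma 4** *There is a constant $C_1$ with the following property. For every large integer $L$ and every integer $0\le j\le L^r$, some integer polynomial $H_j$ satisfies*

$$s(H_j)\le C_1L,\qquad \big|\ln|H_j(\theta)|+jL\big|\le C_1L.$$

Proof:

Call an integer $j\ge0$ *occupied* if some $H$ of size at most $L$ satisfies

$$e^{-(j+1)L}<|H(\theta)|\le e^{-jL}.$$

We first show that the occupied integers have positive density. Fix $1\le m\le L^r$ and put $\sigma=(mL/2K)^{1/(r+1)}$. Then $\sigma\le L$, and $\sigma$ is large when $L$ is. The values of $\mathcal H(\sigma)$ at $\theta$ lie in an interval of length $e^L$. By R1, any two of them differ by more than $e^{-mL}$.

Let $n_j$ be the largest number of these values in a closed interval of length $e^{-jL}$. Then $n_m=1$. Subdividing intervals gives

$$|\mathcal H(\sigma)|\le2e^Ln_0,\qquad n_j\le2e^Ln_{j+1}.$$

If $j$ is not occupied, a set of values of diameter at most $e^{-jL}$ has diameter at most $e^{-(j+1)L}$. In that case $n_j=n_{j+1}$. Hence, if $o_m$ integers in $[0,m-1]$ are occupied, (1) gives

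$$c_0mL/2K\le(1+o_m)(L+1).$$

Put $c_1=c_0/4K$ and $m_0=\lceil4/c_1\rceil$. At least $c_1m-2$ integers in $[1,m]$ are occupied, and this is at least $c_1m/2$ when $m\ge m_0$.

Let $A$ consist of the occupied integers, the integers $0,\ldots,m_0$, and all integers greater than $L^r$. Schnirelmann's theorem applies with $\alpha=c_1/2$, which does not depend on $L$. Thus each $j\le L^r$ is a sum of $h$ integers, each of which is occupied or at most $m_0$.

Assign to each occupied summand a polynomial witnessing that it is occupied, and assign 1 to each other summand. The product $H_j$ of these polynomials has size at most $hL$, and $\ln|H_j(\theta)|$ is within $hm_0L$ of $-jL$. $\square$

**Proposition 5** *There is a constant $C_2$ such that, for every large integer $L$ and every $y\in[0,1]$, some integer polynomial $W$ satisfies*

$$s(W)\le C_2L,\qquad |W(\theta)-y|\le\exp(-L^{r+1}/2).$$

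Proof:

Start with the remainder $y$. For $j=0,\ldots,L^r$, subtract from the remainder the nearest integer multiple $a_jH_j(\theta)$. After step $j$, the remainder is at most $|H_j(\theta)|$ in absolute value. Lemma 4 therefore gives $|a_j|\le e^{(2C_1+1)L}+1$. The polynomial $W=\sum a_jH_j$ has size $O(L)$, and the last remainder is at most $\exp(-L^{r+1}+C_1L)$. $\square$

### 4.2 A lower bound on neighborhoods

Let

$$B(\lambda)=\{z\in\mathbb C^r:\max_i|z_i-\theta_i|\le e^{-\lambda}\}.$$

The exponent in R1 grows like $s(F)^{r+1}$. The next theorem shows that on a neighborhood it grows only linearly in $s(F)$.

**Theorem 6** *For regular $\theta$, there is a constant $C$ such that every nonzero integer polynomial $F$ and every $\lambda\ge1$ satisfy*

$$\max_{B(\lambda)}|F|\ge\exp\big(-C\,s(F)\,\lambda^{r/(r+1)}\big).$$

Proof:

We construct many polynomials that are well separated on the neighborhood. If $F$ were too small there, they would remain distinct after adding multiples of $F$. A count will show that there is no room for this.

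Let $L$ be the least integer exceeding a large constant such that $R=L^{r+1}\ge4\lambda$. Then $L=O(\lambda^{1/(r+1)})$, and $B(R/4)$ lies in both $B(\lambda)$ and the unit polydisc. Write $s=s(F)$. It suffices to prove

$$\max_{B(R/4)}|F|\ge e^{-O(sL^r)}.$$

For $s\le L$, this follows from R1. Assume $s>L$.

*Step 1: local coordinates.* Put $M=\lceil2e^{C_2L}\rceil$. By Proposition 5, choose $W_i$ of size at most $C_2L$ such that $W_i(\theta)$ is within $e^{-R/2}$ of the fractional part of $M\theta_i$. Define

$$G_i(z)=Mz_i-\lfloor M\theta_i\rfloor-W_i(z)\qquad(i=1,\ldots,r).$$

These polynomials have size $O(L)$. Write $G=(G_1,\ldots,G_r)$.

The map $z\mapsto z-G(z)/M$ is $1/2$-Lipschitz on the unit polydisc and moves $\theta$ by at most $e^{-R/2}/2$. It therefore has a fixed point $\beta\in B(R/2)$, and $G(\beta)=0$. The Jacobian $J$ of $G$ at $\beta$ satisfies

$$\|Jw\|_\infty\ge(M-e^{C_2L})\|w\|_\infty\ge\|w\|_\infty. \tag{2}$$

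*Step 2: digits.* Let $\mathcal H=\mathcal H((R/16K)^{1/(r+1)})$. By R1 and the Lipschitz bound, each nonzero difference $H$ of members of $\mathcal H$ satisfies

$$e^{-R/15}\le|H(\beta)|\le e^L.$$

Let $G_0$ be the polynomial of Lemma 4 with $j=\lfloor L^r/4\rfloor$. The Lipschitz bound also gives

$$e^{-R/3}\le|G_0(\beta)|\le e^{-R/5}.$$

Consider $V=\sum_{i=0}^{m-1}H^{(i)}G_0^i$, where the digits $H^{(i)}$ are differences of members of $\mathcal H$, not all zero. If $i$ is the index of the first nonzero digit, then

$$|V(\beta)|\ge e^{-iR/3}\big(e^{-R/15}-2e^{L-R/5}\big)\ge e^{-mR}. \tag{3}$$

*Step 3: a separated family.* For an integer $m\ge1$, let $\mathcal P$ consist of all sums

$$\sum_{a\in\{0,\ldots,m-1\}^{r+1}}H^{(a)}\,G_0^{a_0}G_1^{a_1}\cdots G_r^{a_r},\qquad H^{(a)}\in\mathcal H.$$

Each has size at most $S=C_3mL$, for a positive integer constant $C_3$.

Two different choices of the $H^{(a)}$ give a difference

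$$E=\sum_{a\in\{0,\ldots,m-1\}^r}V_a\,G_1^{a_1}\cdots G_r^{a_r}.$$

Each $V_a$ is zero or satisfies (3), and not all are zero. Let $j\le rm$ be the least total degree $|a|$ with $V_a\ne0$. The homogeneous part of degree $j$ of $E(\beta+w)$ is

$$E_j(w)=\sum_{|a|=j}V_a(\beta)(Jw)^a.$$

Let $w$ range over the polydisc of radius $\rho=e^{-R/2}$ about 0. Then $\beta+w\in B(R/4)$. By (2), $Jw$ covers that polydisc. Applying Cauchy's estimate twice, we obtain

$$\max_{B(R/4)}|E|\ge\max_w|E_j(w)|\ge\rho^j\max_{|a|=j}|V_a(\beta)|\ge e^{-(r+1)mR}. \tag{4}$$

In particular, different choices give different polynomials. By (1),

$$\ln|\mathcal P|\ge c_2(mL)^{r+1} \tag{5}$$

for a constant $c_2>0$.

*Step 4: counting.* Take $m=\lceil As/L\rceil$, where the constant $A\ge1$ is chosen below. Then $As\le mL\le2As$ and $S\ge s$. Put $b=\lceil e^S\rceil$ and $N(x)=\binom{x+r}{r}$. Suppose that

$$\max_{B(R/4)}|F|<\frac{e^{-(r+1)mR}}{b\,N(S)}. \tag{6}$$

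Let $\mathcal Q$ be the set of polynomials of degree at most $S-\deg F$ with coefficients in $\{0,\ldots,b-1\}$. Differences of its members are bounded by $bN(S)$ on the unit polydisc. By (4) and (6), the map $(P,Q)\mapsto P+FQ$ is injective on $\mathcal P\times\mathcal Q$.

Its images have degree at most $S$ and coefficients of absolute value at most $2e^sb$. Hence

$$|\mathcal P|\,b^{N(S-\deg F)}\le(5e^sb)^{N(S)}.$$

Since $N(S)-N(S-\deg F)\le s(S+1)^{r-1}$, it follows that $\ln|\mathcal P|=O(sS^r)$. Together with (5), this gives $mL\le C_4s$, where $C_4$ does not depend on $A$.

Choosing $A>C_4$ gives a contradiction. Thus (6) is false. Its right-hand side is $e^{-O(sL^r)}$, and the theorem follows. $\square$

A noisy node mixes several polynomials with the real weights $\pi_u(\theta)$. We remove these weights with the generalized Wronskians used by Roth [15]. If polynomials $B_1,\ldots,B_h$ over $\mathbb Q$ are linearly independent, there are iterated partial derivatives $\Delta_1,\ldots,\Delta_h$, each of order less than $h$, such that $\det(\Delta_wB_v)$ is not the zero polynomial.

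**Corollary 7** *Let $A_u$ $(u\in\Omega)$ be integer polynomials of size at most $s$, where $s\ge1$, and suppose that not all are constant. Put $\Psi(z)=\sum_u\pi_u(\theta)A_u(z)$. Then for $\lambda\ge1$,*

$$\max_{z\in B(\lambda)}|\Psi(z)-\Psi(\theta)|\ge\exp\big(-O(s\lambda^{r/(r+1)}+\lambda)\big).$$

Proof:

Denote the left-hand side by $\varepsilon$. Choose $i$ such that the derivatives $\partial_iA_u$ are not all zero. Select from them a basis $B_1,\ldots,B_h$ of their span, so that $h\le|\Omega|$. Cramer's rule gives integers $q\ne0$ and $m_{uv}$, all bounded by $e^{O(s)}$, with $q\,\partial_iA_u=\sum_vm_{uv}B_v$. Thus

$$q\,\partial_i\Psi=\sum_v\kappa_vB_v,\qquad \kappa_v=\sum_um_{uv}\pi_u(\theta).$$

One of the $m_{u1}$ equals $q$. Hence $|\kappa_1|\ge e^{-O(s)}$ by R2.

Let $F=\det(\Delta_wB_v)$ be a nonzero generalized Wronskian. It is an integer polynomial of size $O(s)$. Replacing its first column by $(q\Delta_w\partial_i\Psi)_w$ multiplies it by $\kappa_1$.

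On $B(\lambda+1)$, the new entries are at most $\varepsilon e^{O(s+\lambda)}$ by Cauchy's estimate. The other entries are at most $e^{O(s)}$. Hence $|F|\le\varepsilon e^{O(s+\lambda)}$ on $B(\lambda+1)$, and Theorem 6 gives the result. $\square$

## 5 How much dependence must be visible?

From now on, put $\lambda=\ln n$ and $\Lambda=\lambda^{r/(r+1)}$. Let $\mu=\min_u\pi_u(\theta)$.

Fix a node $Y=X_i$, and denote its set of ancestors by $An$. The *mechanism* of $Y$ is the map

$$\Gamma=f_i(X_{pa(i)},\cdot)$$

from $\Omega$ to the domain of $Y$. It is random, because it depends on the parents.

Let $S\subseteq An$ be closed under taking parents. Let $x$ be a configuration of $X_S$ with positive probability. Since $X_S$ is a function of the rolls in $S$, we have $P(X_S=x)\ge\mu^k$. Conditioning on $X_S=x$ does not change the distribution of the other rolls.

For a nonempty set $T\subseteq\{1,\ldots,i-1\}\setminus S$, a tuple $u\in\Omega^T$ and a value $y$, define the *interaction*

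$$I_x(T,u,y)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}P(Y=y\mid X_S=x,\ U_{T'}=u_{T'}).$$

It measures the collective dependence of $Y$ on the rolls in $T$. The rolls are hidden, but inverse probability weighting recovers the interaction from the data once the equations of the earlier nodes are known.

**Lemma 8** *If $T\not\subseteq An$, then $I_x(T,u,y)=0$. In all cases,*

$$I_x(T,u,y)=E\Big[\mathbf 1[Y=y]\prod_{j\in T}(w_j-1)\ \Big|\ X_S=x\Big],\qquad w_j=\frac{\mathbf 1[f_j(X_{pa(j)},u_j)=X_j]}{P(X_j\mid X_{pa(j)})},$$

*and $0\le w_j\le1/\mu$.*

Proof:

If $j\in T\setminus An$, conditioning on $U_j$ changes none of the probabilities. The terms then cancel in pairs.

Given $X_S=x$, the distribution of the other variables is the product of their conditional probability tables. Multiplication by $\prod_{j\in T'}w_j$ replaces the table of each $j\in T'$ by $\mathbf 1[f_j(X_{pa(j)},u_j)=X_j]$. No configuration is lost, since the table entry is at least $\mu$ whenever this indicator is 1. The result is the distribution given $X_S=x$ and $U_{T'}=u_{T'}$. Expanding the product proves the identity. $\square$

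**Theorem 9** *For regular $\theta$, there are*

$$\eta=e^{-O(k\Lambda+\lambda)},\qquad t=O\big(1+k/\lambda^{1/(r+1)}\big)$$

*such that the following holds in every $(\theta,k)$-network. If $\Gamma$ is not constant given $X_S=x$, then $|I_x(T,u,y)|\ge\eta$ for some $T,u,y$ with $1\le|T|\le t$.*

Proof:

Let $V=An\setminus S$. Given $X_S=x$, the mechanism is a function $\Gamma_v$ of the rolls $v\in\Omega^V$. Choose $u_0\in\Omega$ and $y$ such that $\Gamma_v(u_0)=y$ for some but not all $v$. For $u\in\Omega$, put

$$A_u(z)=\sum_{v\in\Omega^V}\mathbf 1[\Gamma_v(u)=y]\prod_{j\in V}\pi_{v_j}(z).$$

These are integer polynomials of size $O(k)$. Since $0<A_{u_0}(\theta)<1$, the polynomial $A_{u_0}$ is not constant. Corollary 7 therefore applies to

$$\Psi(z)=\sum_u\pi_u(\theta)A_u(z)=\sum_vP(Y=y\mid X_S=x,U_V=v)\prod_{j\in V}\pi_{v_j}(z).$$

Write $\pi_u(z)=\pi_u(\theta)+\delta_u(z)$. Then $\sum_u\delta_u=0$, and $\sum_u|\delta_u|\le C_5/n$ on $B(\lambda)$. Expanding the product gives

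$$\Psi(z)-\Psi(\theta)=\sum_{\emptyset\ne T\subseteq V}\ \sum_{u\in\Omega^T}P(Y=y\mid X_S=x,U_T=u)\prod_{j\in T}\delta_{u_j}(z).$$

We may replace each conditional probability by $I_x(T,u,y)$. Indeed, each added term is independent of some $u_j$, and so sums to zero.

Let $\eta_t$ be the largest $|I_x(T,u,y)|$ with $1\le|T|\le t$. For larger sets, use $|I_x(T,u,y)|\le2^{|T|}$. On $B(\lambda)$, we obtain

$$|\Psi(z)-\Psi(\theta)|\le(1+2C_5)^k\big(\eta_t+n^{-(t+1)}\big).$$

By Corollary 7, $\eta_t+n^{-(t+1)}\ge2\eta$, where $\eta=e^{-C_6(k\Lambda+\lambda)}$ for a constant $C_6$. Taking $t=\lceil\ln(1/\eta)/\lambda\rceil$ gives $\eta_t\ge\eta$. $\square$

## 6 Learning by multi-link search

Algorithm 1 uses the lookahead $t$ and the threshold $\eta$ of Theorem 9. A configuration is *possible* if it has positive probability under the equations already learned.

**Algorithm 1**

```
Input: θ, k, a node ordering, and a source of independent cases.
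begin
1    for i = 1 to n, do
2        S := ∅;
3        repeat
4            for each possible x, each set T of 1 to t predecessors
             outside S, each u and each y, do
5                estimate I_x(T,u,y) to within η/3 from fresh cases;
6            if some estimate exceeds η/2 in absolute value, then
7                add one such T, and its learned ancestors, to S;
8        until S is unchanged;
9        for each possible x, read the mechanism from P(X_i | X_S = x);
10       remove nodes from S, one at a time, as long as the mechanism
         remains a function of X_S;
11       record S as the parents of X_i, with the resulting equation;
end
```

In line 11, the equation is completed arbitrarily on impossible configurations.

**Theorem 10** *Let $\theta$ be regular, as almost every $\theta$ is. Given $\theta$, $k$ and the node ordering, Algorithm 1 learns every $(\theta,k)$-network with probability at least $1-\delta$. It returns a minimal I-map and equations that define exactly the true distribution. Its running time and number of cases are at most*

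$$n^{O(1)}\exp\big(O(k(\ln n)^{r/(r+1)})\big)\ln(2/\delta).$$

Proof:

Assume first that all estimates are accurate. We show by induction that each learned equation defines the same function of the rolls as the true one, and uses only true ancestors as parents. At stage $i$, we may therefore replace the earlier equations by the learned ones. This changes no random variable and enlarges no set of ancestors.

A set $T$ chosen in line 7 has a nonzero interaction. By Lemma 8, it consists of ancestors of $X_i$. Hence $S$ stays within $An$ and remains closed under taking parents. The loop ends after at most $k+1$ passes.

At that point, every examined interaction is at most $5\eta/6$ in absolute value. By Theorem 9, the mechanism is a function of $X_S$.

By R2, different maps from $\Omega$ to the domain induce different distributions. There is a bounded number of such maps, so estimates of constant accuracy suffice in line 9. This completes the induction.

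For the same reason, $X_i$ is independent of its other predecessors given a subset of them iff the mechanism is a function of that subset. Line 10 therefore yields a minimal parent set.

We now bound the cost. The possible configurations and their probabilities are found by enumerating at most $|\Omega|^k$ rolls. Each pass makes $O(|\Omega|^k(n|\Omega|)^t)$ estimates. By Lemma 8, each estimated quantity is the expectation of a known function of one case, bounded by $\mu^{-k-t}$. The quantities $n^t$, $\mu^{-k-t}$ and $1/\eta$ are all $e^{O(k\Lambda+\lambda)}$. Hoeffding's inequality and a union bound give the result. $\square$

## 7 Can the search be made cheaper?

### 7.1 Nearly fair bits

The parity of fair bits is a PI model. Regular dice cannot produce an exactly fair bit from a fixed number of rolls. The next theorem determines how close they can come.

**Theorem 11** *For regular $\theta$ and large $\ell$,*

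$$\min_{E\subseteq\Omega^\ell}|P(E)-1/2|=\exp(-\Theta(\ell^{r+1})).$$

Proof:

As a function of the parameters, $2P(E)-1$ is an integer polynomial of size $O(\ell)$. Its constant term is odd. The lower bound follows from R1.

For the upper bound, the *type* $\tau$ of a sequence of rolls records how often each face of each die appears. Let $N_\tau$ be the number of sequences of type $\tau$, and $p^\tau$ the probability of each. There are $O(\ell^r)$ types of length $\ell$. Let $\nu=\max_u\pi_u(\theta)<1$.

First put $\lfloor N_\tau/2\rfloor$ sequences of each type into $E$. Then $P(E)=1/2-\varepsilon_0$, where $0\le\varepsilon_0\le\ell^{O(1)}\nu^\ell$. We shall correct this deficit.

Let $L=\lfloor\epsilon\ell\rfloor$ and $m=\lceil C_2L\rceil$, where the constant $\epsilon>0$ is small enough that $m\le\ell/2$. Let $\tau_0$ be a most probable type of length $\ell-m$. Then $N_{\tau_0}p^{\tau_0}\ge\ell^{-O(1)}$. With $v=\varepsilon_0/p^{\tau_0}$, it follows that

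$$N_{\tau_0}\ge\ell^{-O(1)}\nu^{-\ell/2},\qquad v\le\ell^{O(1)}\nu^\ell N_{\tau_0}.$$

Apply Proposition 5 to the fractional part of $v$, and add $\lfloor v\rfloor$. This gives an integer polynomial $W$ with

$$\deg W\le m,\qquad\|W\|\le v+e^{C_2L},\qquad|W(\theta)-v|\le e^{-L^{r+1}/2}.$$

The face probabilities of each die sum to 1. Multiplying the monomials of $W$ by powers of these sums, we can write $W(\theta)=\sum_\kappa W_\kappa p^\kappa$. Here $\kappa$ ranges over the types of length $m$, and the $W_\kappa$ are integers. If $\epsilon$ is small and $\ell$ is large, then

$$|W_\kappa|\le|\Omega|^m\|W\|\le e^{O(L)}\ell^{O(1)}\nu^{\ell/2}N_{\tau_0}\le N_{\tau_0}/2.$$

Since $N_{\tau_0+\kappa}\ge N_{\tau_0}$, we can change the number of chosen sequences of type $\tau_0+\kappa$ by $W_\kappa$, for every $\kappa$. The probability of $E$ becomes $1/2-\varepsilon_0+p^{\tau_0}W(\theta)$. This is within $e^{-L^{r+1}/2}$ of $1/2$. $\square$

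### 7.2 Networks that are nearly PI

A *statistical query* algorithm [7] accesses the domain by requesting expectations of functions with values in $[-1,1]$. Each answer may be wrong by up to a tolerance $\tau$. Algorithm 1 is of this kind, and both its number of queries and its inverse tolerance obey the bound of Theorem 10.

In the *$h$-sparse noisy parity* problem on $n_0$ bits, the input $\xi\in\{-1,1\}^{n_0}$ is uniform. The label is $\prod_{j\in J}\xi_j$, flipped independently at a fixed rate. The task is to find the unknown set $J$ of size $h$. It is commonly conjectured to need time $n_0^{\Omega(h)}$ in the sparse regime (see [8, 16]).

**Theorem 12** *Let $\theta$ be regular. There is a constant $C$ such that the following hold for large $n$ and $C(\ln n)^{1/(r+1)}\le k\le\sqrt n$, even when $\theta$ and the ordering are given.*

(a) *Suppose a statistical query algorithm finds a minimal I-map of every $(\theta,k)$-network with probability at least $2/3$, using $Q$ queries of tolerance $\tau$. Then*

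$$Q/\tau^2\ge\exp\big(\Omega(k(\ln n)^{r/(r+1)})\big).$$

(b) *Suppose any algorithm performs this task from independent cases in time $\mathcal T$. Then $h$-sparse noisy parity on $n_0=n^{1-o(1)}$ bits, with flip rate $\theta_1\ne1/2$, can be solved in time $n^{O(1)}\mathcal T$, for some $h=\Theta(k/(\ln n)^{1/(r+1)})$.*

Thus, if the conjecture holds at this sparsity, then $\mathcal T\ge n^{-O(1)}e^{\Omega(k\Lambda)}$.

Proof:

By Theorem 11, choose $\ell=\Theta(\lambda^{1/(r+1)})$ and $E\subseteq\Omega^\ell$ such that $b=2P(E)-1$ satisfies $|b|\le1/n$.

A *block* consists of $d\ell$ roots, with $\ell$ of them displaying each die. Form $n_0=\lfloor(n-1)/(d\ell)\rfloor$ blocks, and make any leftover roots constant. Let $Z_j=1$ if block $j$ lies in $E$, and $Z_j=-1$ otherwise. The $Z_j$ are independent with mean $b$.

Put $h=\lfloor k/(d\ell)\rfloor\ge1$. For a set $J$ of $h$ blocks, let the last node be

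$$Y=\prod_{j\in J}Z_j,$$

where its two values are written as $\pm1$. This is a $(\theta,k)$-network. The minimal parent set of $Y$ consists of the roots on which $Y$ depends. It meets exactly the blocks in $J$, and so identifies $J$.

For (a), we adapt the Fourier argument of [3]. Write a query as $\varphi_0+Y\varphi_1$, where $\varphi_0$ and $\varphi_1$ are functions of the roots. The density of $Z$ relative to the uniform distribution is $w(\xi)=\prod_j(1+b\xi_j)$. Hence $E[Y\varphi_1]$ is the Fourier coefficient at $J$ of the function $w(\xi)E[\varphi_1\mid Z=\xi]$.

By Parseval's identity, the squares of these coefficients sum to at most $(1+b^2)^{n_0}\le2$. The answer $E[\varphi_0]$ is therefore valid for all but $2/\tau^2$ sets $J$.

Give this answer whenever it is valid. For each setting of the algorithm's random bits, all but $2Q/\tau^2$ sets $J$ lead to the same output. Averaging over $J$ gives

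$$1+2Q/\tau^2\ge\frac23\binom{n_0}{h}\ge\frac23(\sqrt n/2)^h.$$

Since $h\lambda=\Theta(k\Lambda)$, (a) follows.

For (b), let $Y$ also be flipped when its own roll shows the face of probability $\theta_1$. By R1, $\theta_1\ne1/2$, so the minimal parent set is unchanged.

Keep each noisy parity example with probability $w(\xi)/3\le1$. One third of the examples are kept on average, and their inputs have the distribution of $Z$. Draw each block $j$ conditionally on $Z_j=\xi_j$, and use the label as $Y$. This produces cases from the network, and the learner's output reveals $J$.

A suitable $E$ can be found by trying all possible numbers of sequences of each type. This takes time $e^{O(\ell^{r+1})}=n^{O(1)}$. $\square$

These networks are nearly PI. Given any roots that meet at most half of the blocks in $J$, the conditional mean of $Y$ is at most $n^{-h/2}$ in absolute value. Yet in part (a), the roots together determine $Y$.

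## 8 Comparison with earlier results

The closest published work concerns a Boolean function of $k$ unknown inputs among $n$ independent bits. This is the case of one deterministic node whose parents are roots. For uniform inputs, the algorithms of Mossel, O'Donnell and Servedio [11] and Valiant [16] improve the constant in the exponent of $n^{\Theta(k)}$. It was observed in [11] that generic biases give nonzero correlations.

Arpe and Mossel [2] related derivatives with respect to a common bias to sums of Fourier coefficients. For all but finitely many biases, they obtained time $t(k)\,n^{O(1)}$ with an unspecified function $t$. The expansion in Theorem 9 extends their idea. Repeated conditioning on the variables already found also goes back to [11].

Kalai and Teng [6] learn decision trees in polynomial time when each marginal is perturbed independently after the target has been chosen. Chandrasekaran and Klivans [4] learn functions of logarithmically many inputs under Markov random fields with perturbed external fields. In our setting, the parameters are shared and the network is chosen after them. Theorem 12 shows that polynomial statistical query complexity is then impossible for $k=\lceil\ln n\rceil$.

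Näslund and Russell [12] studied the fairest bit computable from $\ell$ tosses of a coin. They showed that its bias decays faster than any exponential for almost every coin. Theorem 11 gives the order of the exponent for almost every die, with any fixed number of faces.

Finally, Mikhailov's theorem [10] alone bounds a nonzero interaction below by $\exp(-O(k^{r+1}))$. When $k=\lceil\ln n\rceil$, detecting an interaction of that strength costs as much as exhaustive search, or more. The saving in Theorem 10 comes from the linear dependence on size in Theorem 6.

## 9 Remarks

We determined the statistical query complexity of learning ordered belief networks with $r$ generic shared parameters and at most $k$ ancestors per node. In the range of Theorem 12, it is $\exp(\Theta(k(\ln n)^{r/(r+1)}))$, and a multi-link search attains it. Below that range, the search runs in polynomial time.

The exponent has a simple reading. About $(\ln n)^{1/(r+1)}$ rolls are needed to imitate one fair bit. Up to constants in the exponent, no network is harder for statistical queries than the parity of as many such bits as its ancestors can supply.

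The bound on ancestors cannot be replaced by a bound on parents. If each $Z_j$ in Theorem 12 is made a node, then $Y$ can be the product of $k$ of them while every node has at most $k$ parents. The same proof then gives a lower bound of $n^{\Omega(k)}$.

Our results do not cover an unknown node ordering, or special parameter values such as rational ones. Whether the same running time can be reached without the ordering is left open.
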